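# Sandwich Approximation of Efficiently Computable Univariate Convex Functions by Small Linear Programs

Claude

*Autonomous unpublished manuscript*

A piecewise linear $\varepsilon$ approximation of a convex function may need on the order of $\varepsilon^{-1/2}$ pieces. We show that auxiliary variables remove this barrier whenever the function is easy to evaluate. Let $h$ be convex on $[0,1]$ with slopes in $[0,1]$, and let a Boolean circuit of size $S$ and depth $\Delta$ evaluate $h$ to $k$ bits. We construct a linear program of size $S^{O(1+\log\Delta/\log\log S)}$ whose value function is within $O(k^2 2^{-k})$ of $h$. No smoothness or algebraic structure is assumed. The size is quasipolynomial in $\log(1/\varepsilon)$ if $h$ is computable in polynomial time, and polynomial if it has circuits of polynomial size and polylogarithmic depth. Conversely, small linear programs yield small circuits. As applications we treat separable convex programs, and we give exact formulations of quasipolynomial size for all lattice polygons over which one can optimize in polynomial time.

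## 1. INTRODUCTION

The classical way to bring a separable convex program into linear form is to replace each term by a piecewise linear function. The same step is taken with trade-off curves and with value functions of parametric problems. Each function is treated once, on its whole domain, and the result can be inserted into any model, with or without integer variables. One therefore wants to know how large such a linear substitute must be.

Burkard, Hamacher, and Rote [8] proved that repeated bisection encloses a convex function in a strip of height $\varepsilon$ with about $\sqrt{9DT/8\varepsilon}$ knots at most. Here $T$ is the length of the domain and $D$ is the total increase in slope. Rote [19] treated further subdivision rules. The parabola shows that the order $\varepsilon^{-1/2}$ is optimal. Thus the resulting linear programs can be exponentially large in the number of correct digits.

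For special functions, auxiliary variables help. Ben-Tal and Nemirovski [5] approximate the disk by the projection of a polyhedron with $O(\log(1/\varepsilon))$ inequalities. They exploit the symmetries of the circle, and Kaibel and Pashkovich [14] develop this method further. Bogomolov et al. [7] handle the integer points of a parabola. Scheiderer [22] shows that every closed convex semialgebraic set in the plane can be described by second-order cones.

Much less is possible for arbitrary polygons with $n$ vertices. Shitov [23] gives formulations with $O(n^{2/3})$ inequalities, and Kwan, Sauermann, and Zhao [17] obtain $O(\sqrt n)$ for polygons inscribed in a circle. By a counting argument of Fiorini, Rothvoß, and Tiwary [10], some lattice polygons with polynomially bounded coordinates need $\Omega(\sqrt{n/\log n})$ inequalities.

Which convex functions, then, have small linear substitutes? Since linear programs are solvable in polynomial time, such a function should be easy to evaluate. In high dimensions this condition is far from sufficient, as Rothvoß [21] showed for the matching polytope. Known general constructions from algorithms use weaker notions of representation. Examples are the weak formulations of Avis et al. [2] and differences of two linear programs [6, 24].

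In this article we prove that, for Lipschitz convex functions of one variable, easy evaluation is sufficient as well as necessary, up to quasipolynomial bounds. (A quantity is *quasipolynomial* in $k$ if it is at most $\exp((\log k)^{O(1)})$.)

- A circuit of size $S$ and depth $\Delta$ that evaluates the normalized function $h$ to $k$ bits can be converted into a linear program of size $S^{O(1+\log\Delta/\log\log S)}$ with error $O(k^22^{-k})$ (Theorem 2.5).
- The error can be made zero if $h$ is piecewise linear, the circuit returns its pieces, and their lengths and slope differences are at least $2^{-k/3}$ (Theorem 2.6).
- A Lipschitz convex function has $2^{-k}$ approximations with quasipolynomially many inequalities if and only if it has evaluation circuits of quasipolynomial size (Corollary 2.8).

Our starting point is the bisection tree of [8]. We fold it by letting many nodes share the same variables. The address of the current node is kept in continuous variables, and the circuit recomputes the local shape of $h$ from this address. The difficulty is that a linear program may use fractional addresses. We show that whatever it gains in this way at one scale has already been paid for at the next coarser scale.

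Several ingredients have predecessors. Sharing inequalities among well separated arcs, at a single scale, is the idea behind [17, 23]. Chains of polyhedral relations appear in [14]. The usual gate-by-gate linearization of a circuit [2, 25] is exact on integer inputs, but it can amplify small perturbations exponentially. Related connections between linear programs and formulas or circuits are due to Göös, Jain, and Watson [12] and to Hrubeš [13]. We avoid the amplification by linearizing the sum-check protocol of Lund et al. [18], applied layer by layer as in Goldwasser, Kalai, and Rothblum [11]. Aaronson and Wigderson [1] use such protocols in communication complexity.

Section 2 contains the construction and its analysis. Section 3 applies it to separable convex programs and bicriteria problems. Open questions are collected in Section 4.

## 2. FOLDING THE BISECTION TREE: LINEAR PROGRAMS FOR CONVEX FUNCTIONS

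### 2.1. Preliminaries

Throughout this section $h:[0,1]\to\mathbb R$ is continuous and convex, $h(0)=0$, and all slopes of $h$ lie in $[0,1]$. Every Lipschitz convex function on a compact interval takes this form after an affine change of coordinates. Supporting lines are always chosen with slope in $[0,1]$. We write

$$E=\{(t,y):0\le t\le1,\ y\ge h(t)\}$$

for the epigraph, and $\|\cdot\|$ for the maximum norm. Logarithms are binary.

A *formulation* of a set is a system of linear equations and inequalities whose solution set projects onto that set. A formulation of a function is one of its epigraph. The *size* of a rational system is its encoding length. We use the following theorem of Balas [3]: from formulations of finitely many polytopes, in which all variables are explicitly bounded, one can construct in polynomial time a formulation of the convex hull of their union.

Circuits have Boolean gates with at most two inputs, and their size counts input nodes as well as gates. Put $\delta=2^{-k}$. A *$k$-bit evaluation circuit* for $h$ maps each $t\in\delta\mathbb Z\cap[0,1]$ to a number $\hat h(t)\in\delta\mathbb Z$ with

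$$|\hat h(t)-h(t)|\le\delta .$$

We assume that $k$ exceeds a suitable absolute constant. For a circuit of size $S\ge16$ and depth $\Delta\ge1$ let

$$M=M(S,\Delta):=S^{\,1+\log\Delta/\log\log S}.$$

Then $M=S^{O(1)}$ if $\Delta=(\log S)^{O(1)}$, and $M\le\exp(O(\log^2S/\log\log S))$ in all cases.

The arithmetic operations have circuits of polynomial size and polylogarithmic depth. Hence polynomially many parallel copies of a circuit, combined with a bounded number of stages of arithmetic, have size $S^{O(1)}$ and depth $\Delta+(\log S)^{O(1)}$. This changes $M$ only polynomially.

Circuits enter the construction through the next lemma, whose proof is postponed to the end of Section 2.4.

**LEMMA 2.1:** Let $G:\{0,1\}^k\to\{0,1\}^{k'}$ be computed by a circuit of size $S$ and depth $\Delta$. In time $M^{O(1)}$ one can construct a formulation, with all variables in $[0,1]$, of a polytope $P_G\subseteq[0,1]^k\times[0,1]^{k'}$ that contains all points $(a,G(a))$ and satisfies

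$$\|\beta-G(a)\|\le2\|\alpha-a\|_1\qquad\text{for all }(\alpha,\beta)\in P_G,\ a\in\{0,1\}^k. \tag{1}$$

### 2.2. Local Coordinates in the Bisection Tree

Let $\Lambda$ be the least power of two with $\Lambda\ge2^{20}k$, and put

$$\gamma=2^{-13}/\Lambda,\qquad A_j=\Lambda^{-j}.$$

Let $m$ be the largest integer with $\gamma A_m\ge4\delta$. Then $1\le m\le k$ and

$$A_m<2^{15}\Lambda^2\delta=O(k^22^{-k}). \tag{2}$$

A *frame* is a triple $(j,p,a)$ of nonnegative integers with $j\le m$, $2^{-p}\ge A_j/4$, and $a<2^p$. It stands for the node $J=[a2^{-p},(a+1)2^{-p}]$ of the bisection tree, viewed at the vertical scale $A_j$. We call $j$ its *level* and $a$ its *address*, and we identify $a$ with its vector of $k$ binary digits.

At each endpoint of $J$, round $\hat h$ to the nearest multiple of $A_j$, rounding ties upward. Let $r$ be the affine function with these two values. Then

$$|r-h|\le A_j\quad\text{at both endpoints of }J. \tag{3}$$

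The *chart* of the frame is the affine bijection

$$\Phi(t,y)=(\xi,\eta)=\Bigl(2^pt-a,\ \frac{y-r(t)}{A_j}\Bigr).$$

An affine map is called *admissible* if it has the form

$$\Psi(\xi,\eta)=(\rho\xi-d,\ \Lambda\eta+\nu\xi+\mu), \tag{4}$$

where $\rho$ is a power of two with $1\le\rho\le2\Lambda$, and $d,\nu,\mu$ are integers of absolute value at most $27\Lambda$. There are $k^{O(1)}$ admissible maps, and each has Lipschitz constant at most $32\Lambda$.

Every supporting line of $h$ determines a sequence of frames connected by admissible maps.

**LEMMA 2.2:** Let $\ell$ support $h$ at $t_0$. For $0\le j\le m$ put

$$I_j=\{t\in[0,1]:h(t)-\ell(t)\le A_j\},$$

and let $J_j=[a_j2^{-p_j},(a_j+1)2^{-p_j}]$ be a longest node of the bisection tree contained in $I_j$. Then $J_0=[0,1]$, $|J_j|>|I_j|/4$, and $(j,p_j,a_j)$ is a frame. Denote its chart by $\Phi_j$, and define the affine function $s_j$ by

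$$s_j(\Phi_j(t,y))=\frac{y-\ell(t)}{A_j}.$$

(i) We have $s_j(\xi,\eta)=\eta+\sigma_j+\tau_j\xi$ with $|\sigma_j|\le2$ and $|\tau_j|\le3$.

(ii) Every $w\in\Phi_j(E)$ satisfies $\|w\|\le27\max(1,s_j(w))$.

(iii) For $j<m$ the map $\Psi_j=\Phi_{j+1}\circ\Phi_j^{-1}$ is admissible, and $s_{j+1}\circ\Psi_j=\Lambda s_j$.

**PROOF:** The function $g=h-\ell$ is convex, and $0\le g(t)\le|t-t_0|$. Hence $I_j$ is an interval containing $t_0$, with $|I_j|\ge A_j$ and $I_0=[0,1]$. If $|I_j|\ge4|J_j|$, then $I_j$ would contain a node of length $2|J_j|$. Therefore $|J_j|>|I_j|/4\ge A_j/4$.

Let $r_j$ be the rounded chord of the $j$th frame. By (3), $(r_j-\ell)/A_j$ has values in $[-1,2]$ at both endpoints of $J_j$. This gives (i).

For (ii), let $w=(\xi,\eta)=\Phi_j(t,y)$ with $(t,y)\in E$, and put $\lambda=\max(1,s_j(w))$. Then $s_j(w)\ge0$ and $g(t)\le\lambda A_j$. By convexity $t_0+(t-t_0)/\lambda\in I_j$, so $|t-t_0|\le4\lambda|J_j|$. The left endpoint of $J_j$ is within $4|J_j|$ of $t_0$. Thus $|\xi|\le8\lambda$, and (i) yields $|\eta|\le\lambda+2+24\lambda\le27\lambda$.

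The identity in (iii) follows from the definition of $s_j$. The map $\Psi_j$ has the form (4) with

$$\rho=\frac{|J_j|}{|J_{j+1}|},\qquad d=a_{j+1}-\rho a_j,\qquad \nu\xi+\mu=\frac{r_j-r_{j+1}}{A_{j+1}} .$$

Since $I_{j+1}\subseteq I_j$, we have $\rho\ge1$ and $|d|\le4\rho$. Convexity gives $|I_{j+1}|\ge|I_j|/\Lambda$, so the power of two $\rho$ is less than $4\Lambda$. Hence $\rho\le2\Lambda$ and $|d|\le8\Lambda$.

The function $r_j/A_j$ is an affine function of $\xi$ with integer coefficients. The same holds for $r_{j+1}/A_{j+1}$ as a function of $\rho\xi-d$. So $\nu$ and $\mu$ are integers. Comparing coefficients in $s_{j+1}\circ\Psi_j=\Lambda s_j$ gives

$$\nu=\Lambda\tau_j-\rho\tau_{j+1},\qquad \mu=\Lambda\sigma_j-\sigma_{j+1}+d\tau_{j+1}.$$

By (i), $|\nu|\le9\Lambda$ and $|\mu|\le27\Lambda$. ∎

### 2.3. The Linear Program

The *label* of a frame $(j,p,a)$ is $(j,p,a\bmod\Lambda)$. There are only $k^{O(1)}$ labels, and all frames with the same label will share their variables. Put

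$$W=[-200,200]^2,\qquad Z=\operatorname{conv}\bigl(\{0\}\cup(\{1\}\times W\times[0,1]^k)\bigr).$$

For each label $c$ we introduce a vector of variables $z_c\in Z$. Its intended value for the argument $t$ is

$$z_c(t)=\begin{cases}(1,\Phi(t,h(t)),a)&\text{if a frame with label }c\text{, address }a\text{, and chart }\Phi\text{ has }\Phi(t,h(t))\in W,\\ 0&\text{if there is no such frame.}\end{cases}$$

This is well defined, because the $\xi$ coordinates in two frames with the same label differ by a nonzero multiple of $\Lambda$.

A *link* is a triple $(c,c',\Psi)$ consisting of labels $c=(j,p,\cdot)$ and $c'=(j+1,p',\cdot)$ and an admissible map (4) with $\rho=2^{p'-p}$. Fix a link. We say that $a\in\{0,1\}^k$ *fits* if $(j,p,a)$ and $(j+1,p',\rho a+d)$ are frames with the labels $c$ and $c'$, and their charts $\Phi,\Phi'$ satisfy $\Phi'=\Psi\circ\Phi$.

Let $V=\gamma\mathbb Z^2\cap[-201,201]^2$. We associate with the link a Boolean function $G(a)$ that has the following outputs.

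- The bit $\operatorname{fit}(a)$ is 1 if and only if $a$ fits.
- The $k$ bits $\operatorname{next}(a)$ represent $\rho a+d$ if $a$ fits, and are zero otherwise.
- For each $v\in V$, the bit $\operatorname{in}_v(a)$ is 1 if and only if $a$ fits and $(t,y)=\Phi^{-1}(v)$ satisfies $0\le t\le1$ and $y\ge\hat h(t)+\delta$.

In the last item $t$ is a multiple of $2^{-p}\gamma$, hence of $\delta$, so the evaluation circuit applies. Note that

$$\operatorname{in}_v(a)=1\quad\text{implies}\quad v\in\Phi(E). \tag{5}$$

The function $G$ is computed by $k^{O(1)}$ parallel copies of the evaluation circuit and some arithmetic. So the polytope $P_G$ of Lemma 2.1 has a formulation of size $M^{O(1)}$. We write its points as $(\alpha,\varphi,\beta,\iota)$, where the four parts correspond to $a$, fit, next, and in.

Consider the following polytopes of pairs $(z,z')\in Z\times Z$. In (b)–(e) it is also required that $z=(1,w,\alpha)$ and that $(\alpha,\varphi,\beta,\iota)\in P_G$, with auxiliary variables $\varphi,\beta,\iota$.

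(a) $z=0$.

(b) $\varphi=0$.

(c) $z'=(1,\Psi w,\beta)$.

(d) One polytope for each $v\in V$ with $\|\Psi v\|\ge199$, given by $\iota_v=1$, $\|w-v\|\le1/(32\Lambda)$, and $z'=0$.

(e) One polytope for each $v\in V$ with $\|\Psi v\|\ge\Lambda/2-1$, given by $\iota_v=1$ and $\|w-v\|\le1/(32\Lambda)$.

In (c) the point is handed on to the finer frame. In (d) and (e) it is not, and a nearby grid point serves as a certificate instead. Let $R(c,c',\Psi)$ be the convex hull of all these polytopes.

Let $c_0$ and $\Phi_0$ be the label and the chart of the root frame $(0,0,0)$. For $0\le t\le1$ our linear program is

$$\begin{aligned} l(t):=\min\ & y\\ \text{subject to }\ & z_{c_0}=(1,\Phi_0(t,y),0),\\ & z_c\in Z&&\text{for all labels }c,\\ &(z_c,z_{c'})\in R(c,c',\Psi)&&\text{for all links }(c,c',\Psi). \end{aligned} \tag{6}$$

There are $k^{O(1)}$ links, each with $k^{O(1)}$ polytopes. By Balas' theorem, (6) can be written down in time $M^{O(1)}$. Regarding $t\in[0,1]$ as a variable and adding a variable $y'\ge y$ gives a formulation of $l$.

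**LEMMA 2.3:** For each $t\in[0,1]$, the values $y=h(t)$ and $z_c=z_c(t)$ are feasible for (6). Hence $l(t)\le h(t)$.

**PROOF:** The root condition holds because $\Phi_0(t,h(t))\in W$. Consider a link, and put $z=z_c(t)$ and $z'=z_{c'}(t)$. If $z=0$, we are in case (a). Otherwise $z=(1,w,a)$ with $w=(\xi,\eta)=\Phi(t,h(t))$, and we use the point $(a,G(a))$ of $P_G$. If $a$ does not fit, we are in case (b). If $a$ fits, then $\Psi w=\Phi'(t,h(t))$, and if this point lies in $W$ we are in case (c).

It remains to treat a fitting $a$ with $\|\Psi w\|>200$. By (3) and convexity, $(\zeta,1)\in\Phi(E)$ for all $\zeta\in[0,1]$. Choose $\zeta$ so that $v_1=(1-\gamma)\xi+\gamma\zeta$ is a multiple of $\gamma$. Then

$$(v_1,\ (1-\gamma)\eta+\gamma)\in\Phi(E).$$

Raise this point by an amount between $\gamma$ and $2\gamma$ to reach a point $v\in\gamma\mathbb Z^2$. We have $\|w-v\|\le203\gamma\le1/(32\Lambda)$, so $v\in V$ and $\|\Psi w-\Psi v\|\le1$. The point $\Phi^{-1}(v)$ lies at least $\gamma A_j\ge4\delta$ above the graph of $h$. Therefore $\operatorname{in}_v(a)=1$.

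If $\|\Psi w\|>\Lambda/2$, we are in case (e). Otherwise $t$ has a $\xi$ coordinate of absolute value at least $\Lambda/2$ in every other frame with label $c'$. Then $z'=0$, and we are in case (d). ∎

### 2.4. The Approximation Error

Fix a supporting line $\ell$ and use the notation of Lemma 2.2. Let $c_j$ be the label of $(j,p_j,a_j)$. Then $(c_j,c_{j+1},\Psi_j)$ is a link, the address $a_j$ fits it, and $\operatorname{next}(a_j)=a_{j+1}$.

Since $a_j$ is a 0-1 vector, $\|\alpha-a_j\|_1$ is an affine function of $\alpha\in[0,1]^k$. So there is an affine function $K_j$ on $Z$ with

$$K_j(0)=1,\qquad K_j(1,w,\alpha)=s_j(w)+10^4\|\alpha-a_j\|_1 .$$

It measures the height above $\ell$ in units of $A_j$, with a surcharge for a wrong address. Lemma 2.2(i) gives $|s_j|\le802$ on $W$. Consequently

$$-802\le K_j\le\Gamma\ \text{ on }Z,\qquad\text{where }\Gamma:=11000k\le\Lambda/95. \tag{7}$$

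**LEMMA 2.4:** Every $(z,z')\in R(c_j,c_{j+1},\Psi_j)$ satisfies $\Lambda K_j(z)\ge K_{j+1}(z')$.

**PROOF:** The inequality is affine, so it suffices to check it on the polytopes (a)–(e). By (7) it holds whenever $K_j(z)\ge1$. This settles (a).

In the other cases let $z=(1,w,\alpha)$ and $e=\|\alpha-a_j\|_1$. If $e\ge1/2$, then $K_j(z)\ge5000-802\ge1$. So assume $e<1/2$. By (1), each coordinate of $(\varphi,\beta,\iota)$ differs from the corresponding bit of $G(a_j)$ by at most $2e<1$. Since $a_j$ fits, case (b) cannot occur.

In case (c) we have $\|\beta-a_{j+1}\|_1\le2ke\le\Lambda e$. With Lemma 2.2(iii),

$$K_{j+1}(z')\le\Lambda s_j(w)+10^4\Lambda e=\Lambda K_j(z).$$

In cases (d) and (e), the equation $\iota_v=1$ forces $\operatorname{in}_v(a_j)=1$. By (5), $v\in\Phi_j(E)$, and hence $\Psi_jv\in\Phi_{j+1}(E)$. As $\|\Psi_jv\|>27$, Lemma 2.2(ii) gives $s_{j+1}(\Psi_jv)\ge\|\Psi_jv\|/27$. Moreover $\|\Psi_jw-\Psi_jv\|\le1$, and $s_{j+1}$ has Lipschitz constant at most 4. Therefore

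$$\Lambda K_j(z)\ge s_{j+1}(\Psi_jw)\ge\frac{\|\Psi_jv\|}{27}-4 .$$

In case (d) the right-hand side exceeds $1=K_{j+1}(0)$. In case (e) it is at least $(47\Gamma-1)/27-4\ge\Gamma\ge K_{j+1}(z')$. ∎

Now take a feasible solution of (6), and let $\ell$ support $h$ at $t$. The root condition gives $K_0(z_{c_0})=y-h(t)$. Applying Lemma 2.4 for $j=0,\dots,m-1$, we obtain

$$y-h(t)\ge A_mK_m(z_{c_m})\ge-802A_m . \tag{8}$$

Together with (2) and Lemma 2.3, this proves our main result.

**THEOREM 2.5:** Let $h$ be convex and normalized as in Section 2.1. From a $k$-bit evaluation circuit of size $S$ and depth $\Delta$ one can construct, in time

$$S^{O(1+\log\Delta/\log\log S)},$$

a rational formulation of a piecewise linear convex function $l$ with

$$l(t)\le h(t)\le l(t)+O(k^22^{-k})\qquad\text{for all }t\in[0,1].$$

The implied constants are absolute.

For an error $\varepsilon$ we take $k=O(\log(1/\varepsilon))$. The functions $l$ and $l+\varepsilon$ then form the required sandwich.

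We still owe the proof of the circuit lemma. Its notation is independent of the preceding subsections.

**PROOF (of Lemma 2.1):** Put $b=\lceil\sqrt{\log S}\,\rceil$, and let $n$ be the least integer with $b^n>S$. Choose a prime $q$ with

$$8bn(\Delta+1)\le q\le16bn(\Delta+1).$$

Let $\mathbb F$ be the field with $q$ elements and $H=\{0,\dots,b-1\}\subseteq\mathbb F$. Every function $f$ from a power of $H$ to $\mathbb F$ has a unique interpolating polynomial $\tilde f$ of degree less than $b$ in each variable, and $\tilde f$ depends linearly on $f$.

Index the nodes of the circuit, and one extra node with constant value 1 and depth 0, by distinct elements of $H^n$. For an input $a$ and $0\le i\le\Delta$, let $f_i:H^n\to\mathbb F$ give the values of the nodes of depth at most $i$, and be zero elsewhere. Define $F_i(x,x')=f_i(x)f_i(x')$ on $H^{2n}$. Then

$$\tilde F_i(x,x')=\tilde f_i(x)\tilde f_i(x').$$

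A Boolean function of two bits $u,v$ is a linear combination of $1,u,v,uv$. Hence each value of $\tilde f_{i+1}$ is a linear combination of the values of $F_i$, with coefficients independent of $a$.

*The system.* A *register* is a function $R$ from $\{0,1\}^k$ to a specified finite set. For each register we introduce a probability vector $\mu_R$ on that set. If $R'=\psi\circ R$ for a given map $\psi$, to *derive* $R'$ from $R$ means to impose the linear equations

$$\mu_{R'}(x')=\sum_{x:\ \psi(x)=x'}\mu_R(x)\qquad\text{for all }x'.$$

A register may be derived from several others. We use the following registers and derivations.

1. Each input bit $a_s$ is a register, and $\alpha_s$ is its mass at 1. Each output bit $g$ gives a register $(g,0)$ with values in $\mathbb F^2$. Its mass at $(1,0)$ is the corresponding coordinate of $\beta$.

2. For $0\le i\le\Delta$ and $r=(x,x')\in\mathbb F^{2n}$ there is a register $U_{i,r}=(\tilde f_i(x),\tilde f_i(x'))$. From it we derive $Y_{i,r}=\tilde F_i(r)$ by multiplication.

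3. The register $U_{0,r}$ is an affine function of $a$. Its partial sums $Q_0,\dots,Q_k=U_{0,r}$ are registers, where the constant term $Q_0$ has a one-element range. Each pair $(Q_{s-1},a_s)$ is a register, from which we derive $Q_{s-1}$, $a_s$, and $Q_s$.

4. Let $R$ be one of the registers $U_{i+1,\cdot}$, or an output register, in which case we put $i=\Delta$. Then $R=\sum_{u\in H^{2n}}C(u)F_i(u)$ for some $C:H^{2n}\to\mathbb F^2$ independent of $a$. For $0\le s\le2n$ and $r\in\mathbb F^s$ we introduce the register
$$R_r=\sum_{u\in H^{2n-s}}\tilde C(r,u)\tilde F_i(r,u),$$
which is $R$ itself for $s=0$. For $s<2n$ we also introduce the register $T_r$, whose value is the pair of polynomials $X\mapsto R_{(r,X)}$ of degree less than $2b$. From $T_r$ we derive $R_r=\sum_{x\in H}T_r(x)$, and also $R_{(r,x)}=T_r(x)$ for every $x\in\mathbb F$. For $s=2n$ we derive $R_r=\tilde C(r)Y_{i,r}$ from $Y_{i,r}$.

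Let $P_G$ be the projection of this system to $(\alpha,\beta)$. For each input $a$, the unit masses at the values $R(a)$ satisfy all equations. Thus $(a,G(a))\in P_G$.

There are $S^{O(1)}q^{O(n)}$ registers, each with at most $q^{4b}$ possible values. Since $b,n=O(\log S/\log\log S)$ and $\log q=O(\log\Delta+\log\log S)$, the system can be generated in time $M^{O(1)}$.

*The estimate.* Fix a solution of the system and an input $a$. Put

$$\operatorname{err}(R)=1-\mu_R(R(a)).$$

If $R'$ is derived from $R$, then $\operatorname{err}(R')\le\operatorname{err}(R)$. The error of a pair in item 3 is at most the sum of the errors of its two marginals. As $\operatorname{err}(a_s)=|\alpha_s-a_s|$, it follows that $\operatorname{err}(U_{0,r})\le\|\alpha-a\|_1$. Writing $e_i$ for the average of $\operatorname{err}(Y_{i,r})$ over $r\in\mathbb F^{2n}$, we have

$$e_0\le\|\alpha-a\|_1 .$$

In item 4, a pair of polynomials other than the true value of $T_r$ agrees with that value at fewer than $2b$ points of $\mathbb F$. Averaging with respect to $\mu_{T_r}$ gives

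$$\frac1q\sum_{x\in\mathbb F}\operatorname{err}(R_{(r,x)})\ \ge\ \Bigl(1-\frac{2b}q\Bigr)\operatorname{err}(T_r)\ \ge\ \Bigl(1-\frac{2b}q\Bigr)\operatorname{err}(R_r).$$

Apply this for $s=0,\dots,2n-1$, and use $\operatorname{err}(R_r)\le\operatorname{err}(Y_{i,r})$ for $s=2n$. The result is

$$\operatorname{err}(R)\le\kappa e_i,\qquad \kappa=(1-2b/q)^{-2n}.$$

Consequently $e_{i+1}\le\kappa e_i$, and every output register has error at most $\kappa^{\Delta+1}e_0$. By Bernoulli's inequality,

$$\kappa^{-(\Delta+1)}\ge1-\frac{4bn(\Delta+1)}q\ge\frac12 .$$

Each coordinate of $\beta$ differs from the corresponding bit of $G(a)$ by at most the error of its register. This proves (1). ∎

### 2.5. Exact Formulations of Piecewise Linear Functions

The only loss in (8) occurs at the last level. For piecewise linear functions it can be avoided.

**THEOREM 2.6:** Let $h$ be convex, normalized, and piecewise linear. Suppose that every piece has length at least $2^{-k/3}$ and that adjacent slopes differ by at least $2^{-k/3}$, where $k$ exceeds an absolute constant. Let a circuit of size $S$ and depth $\Delta$ return, for each $t\in2^{-k}\mathbb Z\cap[0,1]$, an equation with integer coefficients for the line of a piece containing $t$. Then a formulation of $h$ itself can be constructed in time $S^{O(1+\log\Delta/\log\log S)}$.

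**PROOF:** A division turns the circuit into an evaluation circuit, so (6) is available. We add one condition for each label $c$ of level $m$.

For a frame with label $c$ and address $a$, let $\ell_a$ be the line returned for the midpoint of its interval. Express $y-\ell_a(t)$ in the chart of the frame, clear denominators, and divide by a power of two. This yields a positive multiple

$$L_a(\xi,\eta)=\omega_0+\omega_1\xi+\omega_2\eta$$

whose coefficients have finite binary expansions, with $1/2\le\max_i|\omega_i|<1$. Expanding their positive and negative parts gives

$$L_a(w)=\sum_i\chi_i(a)f_i(w),\qquad\chi_i(a)\in\{0,1\},$$

where the $f_i$ run through $\pm2^{-n}$, $\pm2^{-n}\xi$, $\pm2^{-n}\eta$ for $1\le n\le S^{O(1)}$. Set $\chi(a)=0$ for all other $a$. The function $\chi$ has a circuit of size $S^{O(1)}$ and depth $\Delta+(\log S)^{O(1)}$. The numbers $B_i=\max_W|f_i|$ have sum at most 802.

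Let $Q_c$ consist of those $(1,w,\alpha)\in Z$ for which there are $\beta$ and $u$ with

$$(\alpha,\beta)\in P_\chi,\qquad |u_i|\le B_i\beta_i,\qquad |u_i-f_i(w)|\le B_i(1-\beta_i),\qquad\sum_iu_i\ge0 .$$

We require $z_c\in\operatorname{conv}(\{0\}\cup Q_c)$. The size remains $M^{O(1)}$. The values $z_c(t)$ remain feasible: if $z_c(t)=(1,w,a)$, take $\beta=\chi(a)$ and $u_i=\chi_i(a)f_i(w)$, and use $h\ge\ell_a$.

Given $t$, let $X$ be a piece containing $t$, and apply Section 2.4 to its line $\ell$. The interval $I_m$ contains $X$ and extends beyond it by at most $2^{k/3}A_m$ on either side. By (2) this is at most $|X|/8$ for large $k$. Since $|J_m|>|X|/4$, the midpoint of $J_m$ is interior to $X$. Therefore $\ell_{a_m}=\ell$, and Lemma 2.2(i) shows that $L_{a_m}=\lambda s_m$ with $\lambda\ge1/6$.

Let $(1,w,\alpha)\in Q_{c_m}$ and $e=\|\alpha-a_m\|_1$. The defining inequalities and (1) give

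$$|u_i-\chi_i(a_m)f_i(w)|\le B_i|\beta_i-\chi_i(a_m)|\le2B_ie .$$

Summation yields $L_{a_m}(w)\ge-1604e$, so $s_m(w)\ge-9624e$. Thus $K_m\ge0$ on $Q_{c_m}$. Since $K_m(0)=1$, we get $K_m(z_{c_m})\ge0$ for every feasible solution, and (8) becomes $y\ge h(t)$. ∎

### 2.6. A Converse

Small circuits are also necessary, even if the formulation may have arbitrary real coefficients. The proof adapts the rounding argument of Rothvoß [20]; see also [10].

**THEOREM 2.7:** Let $h$ be convex and normalized, and let $\varepsilon=2^{-k-2}$. Suppose that some function $l$ with $h-\varepsilon\le l\le h$ has a real formulation with $r$ inequalities. Then $h$ has a $k$-bit evaluation circuit of size $(r+k)^{O(1)}$.

**PROOF:** Let $\ell_s$ support $h$ at $s$. The function $y-\ell_s(t)+\varepsilon$ is nonnegative on the solution set of the formulation. By Farkas' lemma it coincides there with a nonnegative combination of the $r$ slacks and the constant 1. Choosing for each $t$ a solution that projects to $(t,h(t))$, we obtain

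$$h(t)-\ell_s(t)+\varepsilon=\langle u(s),v(t)\rangle,\qquad u(s),v(t)\in\mathbb R_+^{r+1}.$$

The left-hand side is at most 2. Delete the coordinates in which $u$ or $v$ vanishes identically, and rescale the others so that $\sup_tv_i(t)=1$. Then $u_i(s)\le2$.

The vectors

$$\omega(s)=(\ell_s(0)-\varepsilon,\ \ell_s(1)-\ell_s(0),\ -1,\ u(s))$$

lie in $[-2,2]^n$ with $n\le r+4$, and they are orthogonal to every $(1,t,h(t),v(t))$. Choose among them a basis $\omega_1,\omega_2,\dots$ of their span whose volume is at least half the supremum. By Cramer's rule, every $\omega(s)$ has coefficients of absolute value at most 2 in this basis.

Put $\theta=\varepsilon/(4n^2)$, and round the entries of each $\omega_i$ to multiples of $\theta$, obtaining $\omega_i'$. For given $t$, minimize $y$ subject to

$$x=(1,t,y,v)\in[0,1]^n,\qquad|\langle\omega_i',x\rangle|\le n\theta\quad\text{for all }i.$$

The choice $y=h(t)$, $v=v(t)$ is feasible. Every feasible $x$ satisfies $|\langle\omega_i,x\rangle|\le2n\theta$, and hence $|\langle\omega(t),x\rangle|\le4n^2\theta=\varepsilon$. This implies $y\ge h(t)-2\varepsilon$.

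So the optimum, rounded to a nearest multiple of $2^{-k}$, is within $2^{-k}$ of $h(t)$. The program has size $(r+k)^{O(1)}$ and is solvable in polynomial time [15]. Building its coefficients into a circuit completes the proof. ∎

Let $N_h(k)$ be the least number of inequalities in a real formulation of a function between $h-2^{-k}$ and $h$. Let $S_h(k)$ be the least size of a $k$-bit evaluation circuit. Theorems 2.5 and 2.7 combine as follows.

**COROLLARY 2.8:** For every normalized convex function $h$ and all large $k$,

$$S_h(k)\le\bigl(k+N_h(k+2)\bigr)^{O(1)},\qquad \log N_h(k)=O\Bigl(\frac{\log^2S_h(2k)}{\log\log S_h(2k)}\Bigr).$$

In particular, $N_h$ is quasipolynomial in $k$ if and only if $S_h$ is.

## 3. APPLICATIONS TO SEPARABLE CONVEX AND BICRITERIA PROGRAMMING

### 3.1. Separable Convex Programs

Consider the problem

$$\min\ \sum_{i=1}^nh_{0i}(x_i)\quad\text{subject to}\quad\sum_{i=1}^nh_{ji}(x_i)\le b_j\ \ (j=1,\dots,q),\qquad x\in X. \tag{P}$$

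The set $X$ is described by rational linear constraints, including bounds on all variables, and possibly by integrality conditions. The functions $h_{ji}$ are convex on the corresponding intervals and have a given rational Lipschitz constant $D\ge1$. Let $L$ be the length of the whole description.

We assume that circuits evaluating the $h_{ji}$ within $2^{-k}$, at rational arguments of length $k$, can be generated in time polynomial in $L+k$. This holds whenever the functions have a polynomial-time evaluation algorithm.

**THEOREM 3.1:** Under these assumptions let $0<\varepsilon<1$ and $N=L+\log(1/\varepsilon)$. In time $\exp(O(\log^2N/\log\log N))$ one can construct a linear problem $(\mathrm P_\varepsilon)$, with no new integer variables, that has the following properties.

(i) Every feasible solution of (P) extends to a feasible solution of $(\mathrm P_\varepsilon)$ with the same objective value.

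(ii) For every feasible solution of $(\mathrm P_\varepsilon)$, the vector $x$ lies in $X$ and violates each nonlinear constraint by at most $\varepsilon$. Its objective value in (P) exceeds that in $(\mathrm P_\varepsilon)$ by at most $\varepsilon$.

If the circuits have depth polylogarithmic in $L+k$, the construction takes time polynomial in $N$.

**PROOF:** For a term $f$ with domain $[a,a+T]$, $T>0$, the function

$$h(t)=\frac{f(a+Tt)-f(a)+DTt}{2DT}$$

is normalized. Theorem 2.5 with $k=O(N)$ approximates it from below within $\varepsilon/(4nDT)$. Undo the normalization, replacing $f(a)$ by a rational number in $[f(a)-\varepsilon/(2n),f(a)]$. (For $T=0$ only this replacement is needed.) We obtain a formulation of a function $l_f$ with $f-\varepsilon/n\le l_f\le f$.

Now replace each term $f(x_i)$ in (P) by a new variable $y_f$, and add the formulation of $y_f\ge l_f(x_i)$. Setting $y_f=f(x_i)$ proves (i), and summing $f(x_i)\le y_f+\varepsilon/n$ proves (ii). ∎

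The system for a term depends only on that term and its accuracy. It therefore remains valid when the right-hand sides vary or further constraints are added.

### 3.2. Bicriteria Problems and Lattice Polygons

For a combinatorial problem with two integer cost vectors, the convex hull of the attainable cost pairs is a lattice polygon. Its boundary contains the convex trade-off curve. Minimizing a linear form over the polygon amounts to solving the problem with a single, combined objective.

**THEOREM 3.2:** Consider a class of convex polygons $Y$ with integer vertices, each given by a description of length $L$. Suppose that an integer point of $Y$ minimizing any given integer linear form can be found in polynomial time. Then an exact formulation of $Y$ can be constructed in time $\exp(O(\log^2L/\log\log L))$.

**PROOF:** Four optimizations give the extreme coordinates of $Y$, and hence an integer $B\ge1$ with $Y\subseteq[-B,B]^2$ and $\log B\le L^{O(1)}$. Let $[x_-,x_+]$ be the range of the first coordinate. We may assume $x_-<x_+$.

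It suffices to formulate the function $f$ whose graph is the lower boundary of $Y$, since the upper boundary can be treated in the same way and the two sets intersected. The pieces of $f$ have length at least 1. Its slopes lie in $[-2B,2B]$, and distinct slopes differ by at least $1/(4B^2)$. After normalization, the separation conditions of Theorem 2.6 therefore hold for some $k\le L^{O(1)}$.

To find a piece containing a given $x$, we use slope bisection as in [8]. We maintain slopes $\lambda_1<\lambda_2$ and points $(x_i,y_i)\in Y$ minimizing $y-\lambda_ix$. Initially the slopes are $\mp(2B+1)$, so $x_1=x_-$ and $x_2=x_+$. In each step we optimize with the mean of the two slopes. The new slope and point replace the first pair if the new abscissa is less than $x$ or equal to $x_-$. Otherwise they replace the second pair.

At all times $x_1\le x\le x_2$ and $x_1<x_2$, and all slopes of $f$ between $x_1$ and $x_2$ lie in $[\lambda_1,\lambda_2]$. After $O(1+\log B)$ steps we have $\lambda_2-\lambda_1<1/(4B^2)$. The two points then lie on one piece and determine its line. This polynomial-time algorithm yields a circuit of size $L^{O(1)}$, and Theorem 2.6 applies. ∎

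We give two examples.

Perfect matchings of minimum weight can be found in polynomial time [9]. Hence every image of the perfect matching polytope of an $n$-vertex graph under two integer cost vectors of polynomial encoding length has a formulation of size $\exp(O(\log^2n/\log\log n))$. For the complete graph, the polytope itself requires $2^{\Omega(n)}$ inequalities [21].

The convex hull of the integer points in the disk of integer radius $R$ about the origin has $\Theta(R^{2/3})$ vertices [4]. One can optimize over these points in polynomial time [16]. So this polygon has an exact formulation of size $\exp(O((\log\log R)^2))$.

## 4. CONCLUDING REMARKS

Up to quasipolynomial bounds, approximating a univariate Lipschitz convex function by a linear program is as hard as evaluating it by a circuit. The result is theoretical. The constants and exponents in the construction are large, and it needs the circuit itself, whereas the sandwich algorithm needs only values and derivatives.

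Corollary 2.8 also shows why lower bounds for specific functions are difficult. Suppose that a function evaluable in time polynomial in $1/\varepsilon$ required $\varepsilon^{-c}$ inequalities for some $c>0$ and all small $\varepsilon$. Its $k$-bit evaluation would then be a problem solvable in time $2^{O(k)}$ that needs circuits of size $2^{\Omega(\sqrt{k\log k})}$.

Two questions remain open here. First, we obtain polynomial size only for circuits of polylogarithmic depth. A version of Lemma 2.1 with size polynomial in $S$ alone would make all our bounds polynomial. Second, we do not know whether Theorem 2.5 extends to arbitrary Lipschitz convex functions of two variables. Lemma 2.2 uses the fact that every interval is comparable to a node of the bisection tree, and a thin slanted convex set need not be comparable to any dyadic rectangle.

## REFERENCES

[1] Aaronson, S., and Wigderson, A., "Algebrization: A New Barrier in Complexity Theory," *ACM Transactions on Computation Theory*, **1**, Article 2 (2009).

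[2] Avis, D., Bremner, D., Tiwary, H.R., and Watanabe, O., "Polynomial Size Linear Programs for Problems in P," arXiv:1408.0807.

[3] Balas, E., "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," *Discrete Applied Mathematics*, **89**, 3–44 (1998).

[4] Bárány, I., and Larman, D.G., "The Convex Hull of the Integer Points in a Large Ball," *Mathematische Annalen*, **312**, 167–181 (1998).

[5] Ben-Tal, A., and Nemirovski, A., "On Polyhedral Approximations of the Second-Order Cone," *Mathematics of Operations Research*, **26**, 193–205 (2001).

[6] Black, A.E., Hertrich, C., Kober, S., and Loho, G., "Two Linear Programs are Better than One," arXiv:2610.15909 (2026).

[7] Bogomolov, Y., Fiorini, S., Maksimenko, A., and Pashkovich, K., "Small Extended Formulations for Cyclic Polytopes," arXiv:1401.8138.

[8] Burkard, R.E., Hamacher, H.W., and Rote, G., "Sandwich Approximation of Univariate Convex Functions with an Application to Separable Convex Programming," *Naval Research Logistics*, **38**, 911–924 (1991).

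[9] Edmonds, J., "Maximum Matching and a Polyhedron with 0,1-Vertices," *Journal of Research of the National Bureau of Standards*, **69B**, 125–130 (1965).

[10] Fiorini, S., Rothvoß, T., and Tiwary, H.R., "Extended Formulations for Polygons," *Discrete and Computational Geometry*, **48**, 658–668 (2012).

[11] Goldwasser, S., Kalai, Y.T., and Rothblum, G.N., "Delegating Computation: Interactive Proofs for Muggles," *Journal of the ACM*, **62**, Article 27 (2015).

[12] Göös, M., Jain, R., and Watson, T., "Extension Complexity of Independent Set Polytopes," *SIAM Journal on Computing*, **47**, 241–269 (2018).

[13] Hrubeš, P., "On ε-Sensitive Monotone Computations," *Computational Complexity*, **29**(2) (2020).

[14] Kaibel, V., and Pashkovich, K., "Constructing Extended Formulations from Reflection Relations," in *Integer Programming and Combinatorial Optimization*, Springer, 2011, pp. 287–300.

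[15] Khachiyan, L.G., "A Polynomial Algorithm in Linear Programming," *Soviet Mathematics Doklady*, **20**, 191–194 (1979).

[16] Khachiyan, L., and Porkolab, L., "Integer Optimization on Convex Semialgebraic Sets," *Discrete and Computational Geometry*, **23**, 207–224 (2000).

[17] Kwan, M., Sauermann, L., and Zhao, Y., "Extension Complexity of Low-Dimensional Polytopes," arXiv:2006.08836.

[18] Lund, C., Fortnow, L., Karloff, H., and Nisan, N., "Algebraic Methods for Interactive Proof Systems," *Journal of the ACM*, **39**, 859–868 (1992).

[19] Rote, G., "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions," *Computing*, **48**, 337–361 (1992).

[20] Rothvoß, T., "Some 0/1 Polytopes Need Exponential Size Extended Formulations," *Mathematical Programming*, **142**, 255–268 (2013).

[21] Rothvoß, T., "The Matching Polytope Has Exponential Extension Complexity," *Journal of the ACM*, **64**, Article 41 (2017).

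[22] Scheiderer, C., "Second-Order Cone Representation for Convex Sets in the Plane," arXiv:2004.04196.

[23] Shitov, Y., "Sublinear Extensions of Polygons," arXiv:1412.0728.

[24] "Virtual Extended Formulations from Efficient Optimization," arXiv:2612.21167 (2026).

[25] Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, **43**, 441–466 (1991).
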